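# Trusting the Computed Policy: A Short Proof of the Gap-Based Sample Bound for MDPs with Unknown Model Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with an estimated model will eventually compute an exactly optimal policy. Brunskill (2010) bounded the training this requires in terms of the gap between the best and second-best state-action values. We give a short, complete proof of that theorem, with its stated constants, for any exploration strategy and any time at which training ends. The proof rests on two observations. First, the error in the estimated dynamics can be cancelled exactly by changing the rewards. Second, one supermartingale keeps this change small for all state-action pairs and all sample sizes at once. There is no error recursion, confidence region, union bound or implicit equation for the sample size. The only results quoted are Bellman's optimality theorem and Ville's inequality.

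&nbsp;

A controller is often trained for a while and then deployed in a setting where mistakes are costly. A natural approach is to estimate a Markov decision process (MDP) from the training data and deploy a policy that is optimal for the estimate. The estimate need only be accurate enough to identify the best action in each state. Building on the stopping conditions of Even-Dar, Mannor and Mansour (2006), Brunskill (2010, Theorem 1) gave a number of samples per state-action pair after which this happens with high probability. Her proof sketch passes through $L_1$ confidence regions for the transition distributions (Weissman et al. 2003; Strehl and Littman 2005).

The simplest earlier approach we know of avoids these regions. It goes back to ideas of Kearns and Singh (1999) and is outlined by Azar, Munos and Kappen (2012, Section 4.1). One bounds the value error by the error in the expected next value of the *true* optimal value function, and applies Hoeffding's inequality to that quantity. This argument is for a sample size fixed in advance, and must be extended to cover an exploring agent, whose sample counts depend on its observations. Longer analyses improve the dependence on the discount factor (Azar, Munos and Kappen 2012; Kalyanakrishnan, Shah and Guguloth 2025; Zurek and Chen 2026) or adapt the sampling to individual gaps (Zanette, Kochenderfer and Brunskill 2019; Al Marjani and Proutiere 2021).

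We track the same quantity as Azar and colleagues, and shorten both halves of the argument. For the planning half we read it as a change of rewards, a device that also underlies the oracle recentering of Wainwright (2019). For the statistical half we use a sum of hyperbolic cosines, as in Spencer (1977) and, for martingales, Pinelis (1994). The one-step estimate is that of Hoeffding (1963) and Azuma (1967), and the use of Ville's inequality to cover all times is surveyed by Howard et al. (2020). These tools are known. The contribution is the proof obtained by combining them.

## Background

Consider an MDP with finite state and action sets $S$ and $A$, transition distributions $T_{s,a}$, deterministic rewards $R(s,a)\in[0,R_{max}]$ and discount factor $\gamma<1$. We take $|S|,|A|\ge 2$ and $\gamma,R_{max}>0$, since otherwise the choice of policy does not depend on estimating the dynamics. For a function $f$ on $S$, write $T_{s,a}f=\sum_{s'}T_{s,a}(s')f(s')$.

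Let $Q(s,a)$ be the maximum, over policies, of the expected discounted return from taking action $a$ in state $s$ and then following the policy. We use two textbook facts.

**Bellman's optimality theorem** (Puterman 1994, Section 6.2). In a finite discounted MDP with arbitrary real rewards, $Q$ is the unique solution of

$$Q(s,a)=R(s,a)+\gamma T_{s,a}V,\qquad V(s)=\max_a Q(s,a). \tag{1}$$

A policy is optimal exactly when it picks a maximizer of $Q(s,\cdot)$ in every state $s$.

**Ville's inequality** (Ville 1939). For $w,\delta>0$, a nonnegative supermartingale that starts at $w$ stays below $w/\delta$ forever with probability at least $1-\delta$.

Training proceeds in steps. At each step a pair $(s,a)$ is selected by any rule, possibly randomized, that depends on the past. The agent then observes $R(s,a)$ and a fresh draw $s'\sim T_{s,a}$. This covers a single trajectory, repeated episodes and queries to a simulator.

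Let $n_{s,a}$ be the current number of samples of $(s,a)$, and $\tilde T_{s,a}$ their empirical distribution. As in Brunskill (2010), a policy is computed only after every pair has been tried, so that $\tilde T$ is defined and $R$ is known. A *computed policy* is any optimal policy for dynamics $\tilde T$ and rewards $R$. We write $\tilde Q$ for the optimal state-action values of that MDP.

Finally, put $B=\gamma R_{max}/(1-\gamma)$. All returns lie in $[0,R_{max}/(1-\gamma)]$, so $\gamma V$, $Q-R$ and $\tilde Q-R$ all take values in $[0,B]$.

## Moving the Model Error into the Rewards

Define the *reward correction*

$$c(s,a)=\gamma\,\tilde T_{s,a}V-\gamma\,T_{s,a}V .$$

Equation 1 can then be written as

$$Q(s,a)=\big[R(s,a)-c(s,a)\big]+\gamma\,\tilde T_{s,a}V .$$

This is the Bellman equation for the *estimated* dynamics with rewards $R-c$. Hence $Q$ and $\tilde Q$ are optimal values for the same dynamics $\tilde T$, one with rewards $R-c$ and the other with rewards $R$.

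On any trajectory the two discounted returns differ by at most $\max|c|/(1-\gamma)$. The same is therefore true of their expectations under any policy, and of the maxima of these expectations:

$$\max_{s,a}|\tilde Q(s,a)-Q(s,a)|\le\frac{\max_{s,a}|c(s,a)|}{1-\gamma}. \tag{2}$$

## Bounding the Reward Correction

Give each observed transition $(s,a,s')$ the score

$$X=\gamma\big(V(s')-T_{s,a}V\big)/B .$$

Then $|X|\le1$. Since $V$ does not depend on the data, $X$ has mean zero given the past and the selected pair. Let $Z_{s,a}$ be the total score of the samples of $(s,a)$ so far, so that $Z_{s,a}=n_{s,a}\,c(s,a)/B$ once the pair has been tried.

Fix $t>0$ and $\delta\in(0,1)$, and follow the single quantity

$$W=\sum_{s,a}e^{-t^2n_{s,a}/2}\cosh(tZ_{s,a}),$$

which starts at $|S||A|$. A training step changes only the term of the selected pair: its count grows by one, and its total $Z$ becomes $Z+X$. By convexity,

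$$\cosh(tZ+tX)\le\tfrac{1+X}{2}\cosh(tZ+t)+\tfrac{1-X}{2}\cosh(tZ-t).$$

The right side has conditional mean $\cosh(tZ)\cosh t$. Also $\cosh t\le e^{t^2/2}$, as one sees from the power series and $(2k)!\ge 2^kk!$. The increased count contributes a factor $e^{-t^2/2}$, so $W$ is a nonnegative supermartingale.

By Ville's inequality, with probability at least $1-\delta$ we have $W<|S||A|/\delta$ at all times. A pair with $|c(s,a)|\ge tB$ has $|Z_{s,a}|\ge tn_{s,a}$, so its term of $W$ alone is at least $\frac12e^{t^2n_{s,a}/2}$. Therefore, with probability at least $1-\delta$, at all times and for all pairs,

$$n_{s,a}\ge\frac{2}{t^2}\ln\frac{2|S||A|}{\delta}\quad\Longrightarrow\quad|c(s,a)|<tB. \tag{3}$$

## Convergence to the Optimal Policy

Let $a^*_s$ be an optimal action in state $s$. The separation gap is

$$g=\min_s\Big(Q(s,a_s^*)-\max_{a\ne a_s^*}Q(s,a)\Big).$$

**Theorem 1** (Brunskill 2010). *Let $\delta>0$, suppose $g>0$, and set*

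$$N=\frac{8R_{max}^2\gamma^2}{g^2(1-\gamma)^4}\left(\ln\frac{(2^{|S|}-2)\,2|S||A|\pi^2}{3\delta}+4\ln\frac{16R_{max}^2\gamma^2}{g^2(1-\gamma)^2}\right). \tag{4}$$

*With probability at least $1-\delta$, every policy computed at a time when all state-action pairs have at least $N$ samples is optimal.*

*Proof.* We may assume $\delta<1$. It suffices to show that $|\tilde Q-Q|<g/2$ for every pair, because $a^*_s$ is then the only maximizer of $\tilde Q(s,\cdot)$.

If $g>2B$, this holds whatever the data, since $Q-R$ and $\tilde Q-R$ both lie in $[0,B]$.

Otherwise take $t=(1-\gamma)g/(2B)$. In Equation 4 the leading factor is exactly $2/t^2$. The first logarithm exceeds $\ln(2|S||A|/\delta)$, and the second is $\ln(16B^2/g^2)>0$. So on the event in Equation 3, $N$ samples of each pair give $\max|c|<tB=(1-\gamma)g/2$. Equation 2 now gives $|\tilde Q-Q|<g/2$. $\square$

## Sample Bounds and Earlier Proofs

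The proof shows that Equation 4 can be replaced by

$$N_0=\frac{8R_{max}^2\gamma^2}{g^2(1-\gamma)^4}\,\ln\frac{2|S||A|}{\delta}. \tag{5}$$

Outside the trivial case $g>2B$, this is smaller than $N$. It grows logarithmically in $|S|$, where $N$ grows linearly. For Brunskill's mazes, with 21 states, 4 actions and $\delta=0.5$, the logarithm in Equation 5 is about 5.8. The first logarithm in Equation 4 alone is about 21.6.

Replacing $g$ by any $\epsilon>0$ in either formula gives $|\tilde Q-Q|<\epsilon/2$ by the same argument. This is the form used in her comparison with Probably Approximately Correct bounds. If optimal actions are tied, the theorem holds with $g$ taken to be the smallest positive value of $V(s)-Q(s,a)$.

The proof also settles two points in the original sketch. That sketch ends with $(1-\gamma)^4$ inside the second logarithm, whereas the theorem states the smaller threshold with $(1-\gamma)^2$. We have proved the stated version, and hence both. The sketch also meets a requirement of the form $n\ge D+C\ln n$ by choosing $n=D+2C\ln C$. This works only if $n\le C^2$, which fails for small enough $\delta$. No such requirement arises in Equation 3.

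Table 1 lists what each approach needs in order to prove the full theorem. The middle column is the natural completion of the outline of Azar and colleagues. Equation 2 is essentially the inequality they state. Its usual derivation subtracts two Bellman equations, splits the difference, bounds a difference of maxima and solves for the error. Here it is read off from one rewritten equation. On the statistical side, the calculation for $W$ is about as long as a proof of Hoeffding's inequality alone. It replaces that inequality together with the three extensions listed below it.

**Table 1:** Steps in three proofs of Theorem 1.

| Task | Brunskill (2010) | Hoeffding applied to $V$ | This proof |
|---|---|---|---|
| Value error | Error recursion | Error recursion or matrix inverses | Rewrite Equation 1 |
| Sampling error | Multinomial $L_1$ inequality | Hoeffding's inequality | Supermartingale $W$ |
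| Adaptive exploration | Cited confidence bound | Independent sample streams or a martingale version | No further step |
| All counts above $N$ | Union bound and an implicit equation | Maximal version or a sum over counts | No further step |
| All pairs | Union bound | Union bound | No further step |

## Conclusion

The true optimal values are exactly optimal for the estimated dynamics once the rewards are corrected, and one supermartingale shows that the correction becomes too small to close the gap. This proves Brunskill's sample bound for arbitrary exploration, and gives a smaller threshold in every nontrivial case. The correction depends on the unknown $V$, so the argument bounds the training required but does not replace her online stopping test. It also keeps the factor $(1-\gamma)^{-4}$. It would be interesting to find an equally short proof of the known $(1-\gamma)^{-3}$ rate.
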